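# How Far Do Actor-Learner Architectures Scale? An Exact Law, and a Separation from A3C and V-trace

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much parallel actors can speed up policy optimisation, and how the answer depends on what they send to the learner. For smooth policies with gradient domination constant $\kappa$, reducing the optimality gap from $\Delta$ to $\varepsilon$ with $M$ actors that send trajectories takes
$$1+\int_\varepsilon^\Delta\frac{\kappa\,dv}{v\log(1+Mv^2/\kappa^2)}$$
rounds of acting, up to a universal constant. A first-order learner attains this bound in any dimension. No algorithm improves on it, for any $M$, when $\kappa\gtrsim\log(\Delta/\varepsilon)$. In particular, $O(\kappa\log\log(\Delta/\varepsilon))$ rounds suffice for optimal data efficiency. Actors that send gradients, as in A3C, need $\Omega(\kappa^2/\varepsilon)$ rounds however many there are, so the architecture of IMPALA has a doubly exponential advantage in $\varepsilon$. Its off-policy correction does not realise this advantage: every optimiser driven by expected V-trace updates needs $\Omega(\kappa\varepsilon^{-1/4})$ rounds, even with an exact critic and no truncation.

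## 1. Introduction

Large reinforcement learning systems separate acting from learning. IMPALA (Espeholt et al., 2018) does so through two design decisions. Its actors send trajectories, where the workers of A3C (Mnih et al., 2016) send gradients. Its learner then corrects for the age of those trajectories with V-trace. In experiments the combination keeps its data efficiency as machines are added.

The theory given for V-trace concerns the evaluation of a fixed policy, which leaves three questions open. How many actors can be added before data efficiency must fall? Are trajectories intrinsically more useful than gradients? Does V-trace extract what they offer?

We answer these questions in the worst case, under the smoothness and gradient domination conditions commonly used to prove global convergence of policy gradient methods. The answers come from one quantity, the distance the learner can safely travel on a single round of data. Where the gradient has size $g$, a round of $M$ trajectories is worth a distance of order $\log(1+Mg^2)$. A round of gradients is worth only a distance of order $g$, even if the gradients are exact. Table 1 shows the consequences.

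| The learner uses | Rounds to reach gap $\varepsilon$ | Result |
|---|---|---|
| Gradients (A3C, batched A2C) | $\Theta(\kappa^2/\varepsilon)$ | Theorem 3 |
| Expected V-trace updates | $\Omega(\kappa\,\varepsilon^{-1/4})$ | Theorem 4 |
| Whole trajectories | $\Theta(\kappa\log\log(\Delta/\varepsilon))$ | Theorems 1, 2 |

*Table 1. Rounds needed with $M\asymp\kappa^2/\varepsilon^2$ actors. The first two lower bounds hold for every $M$. The last assumes $\kappa\gtrsim\log(\Delta/\varepsilon)$.*

## 2. Related Work

Under weak gradient domination, vanilla policy gradient uses $\tilde O(\varepsilon^{-3})$ episodes (Yuan et al., 2022), and variance reduction lowers this to $\tilde O(\varepsilon^{-2})$ (Fatkhullin et al., 2023). Cesani et al. (2026) prove an $\Omega(\varepsilon^{-2})$ lower bound. The first two analyses refresh the acting policy polynomially often. Our bounds cover every number of actors.

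For asynchronous training, He et al. (2026) preserve the delay-free stationarity rate over $N$ updates when delays are of order $N^{3/8}$. In our setting the lag can be a $1/(\kappa\log\log(\Delta/\varepsilon))$ fraction of the whole run. Montenegro et al. (2025) obtain fast rates by reusing trajectories, assuming importance weights of bounded variance.

Our learner combines known ingredients. The recursive estimator and normalised steps come from Nguyen et al. (2017) and Fang et al. (2018). Xu et al. (2020) and Zhang et al. (2021) use such estimators for policy gradients. Taking many reweighted steps on one batch appears in Metelli et al. (2018) and, for parallel convex optimisation, in Carmon et al. (2023). We add a schedule in which the distance travelled per batch grows with the logarithm of the signal-to-noise ratio. Doubly logarithmic batch counts are also known for bandits (Perchet et al., 2016).

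Theorem 3 adapts the chain construction of Carmon et al. (2020), and its technique is standard. Ignoring the shift in state distribution is known to bias off-policy gradients (Liu et al., 2019), and so is truncation (Schmitt et al., 2020). Theorem 4 turns the first bias into a bound on rounds that holds for every optimiser.

## 3. The Actor-Learner Model

### 3.1. Problems

An episode is $\xi=(x_1,a_1,r_1,\dots,x_H,a_H,r_H)$, with finitely many actions and return $R=\sum_t r_t\in[0,1]$. The observation $x_t$ may contain the whole history, which covers recurrent policies and mixtures of tasks. The policy class $\{\pi_\theta:\theta\in\mathbb R^d\}$ is known and the environment is not.

Let $J(\theta)$ be the expected return, and write
$$\operatorname{gap}(\theta)=\sup J-J(\theta),\qquad p_\xi(\theta)=\prod_t\pi_\theta(a_t|x_t),\qquad \mathcal U=\{\theta:\operatorname{gap}(\theta)<2\Delta\}.$$
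A *problem* consists of an environment, a policy class and a starting point $\theta_0$ such that:

- **(A0)** $J$ is continuous and $\operatorname{gap}(\theta_0)\le\Delta$.
- **(A1)** For every possible $\xi$, the score $\nabla\log p_\xi$ exists on $\mathcal U$, has norm at most 1, and is 1-Lipschitz along segments in $\mathcal U$.
- **(A2)** $\|\nabla J(\theta)\|\ge\operatorname{gap}(\theta)/\kappa$ whenever $\varepsilon/2\le\operatorname{gap}(\theta)<2\Delta$.

The constants in (A1) fix the unit of length. If each $\log\pi_\theta(a|x)$ has gradient bounded by $L_1$ and Hessian bounded by $L_2$, rescaling $\theta$ gives (A1) and multiplies $\kappa$ by $\max(HL_1,\sqrt{HL_2})$. Condition (A2) is weak gradient domination, with room for an approximation error of order $\varepsilon$.

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences. We assume $\kappa\ge C$ and $16\varepsilon\le\Delta\le c$.

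### 3.2. Agents

In each of $T$ *rounds*, the learner assigns a behaviour policy to each of $M$ actors, and each actor plays one episode. The learner finally outputs $\hat\theta$. An agent *succeeds* if, on every problem, $\operatorname{gap}(\hat\theta)\le\varepsilon$ with probability at least $2/3$. Agents may be randomised and may use unlimited computation.

- A **trajectory agent** assigns arbitrary policies and receives the complete episodes.
- A **gradient agent** assigns parameters $\mu$ and receives $R$ and $\nabla\log p_\xi(\mu)$ from each episode.

Rounds also measure policy lag. Suppose that episode $i$ must be played with a policy chosen from episodes $1,\dots,i-M$. A run of $N$ episodes with this lag can be simulated in $\lceil N/M\rceil$ rounds. Conversely, $T$ rounds can be simulated with this lag in $2MT$ episodes, by discarding every other batch.

## 4. Episode-Weighted Correction

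### 4.1. Gradient estimate

Let $\xi$ be played with parameters $\mu$. V-trace truncates the ratio $\pi_\theta(a_t|x_t)/\pi_\mu(a_t|x_t)$ at levels $\bar\rho\ge\bar c$, giving weights $\rho_t$ and $c_t$. With $V(x_{H+1})=v_{H+1}=0$, its targets and actor update are
$$v_s=V(x_s)+\sum_{t\ge s}c_s\cdots c_{t-1}\rho_t\big(r_t+V(x_{t+1})-V(x_t)\big),$$
$$\sum_s\rho_s\nabla\log\pi_\theta(a_s|x_s)\big(r_s+v_{s+1}-V(x_s)\big).\tag{1}$$
The fixed point of its critic is the value function of $\pi_{\bar\rho}\propto\min(\bar\rho\pi_\mu,\pi_\theta)$.

We use instead the likelihood-ratio estimate
$$G_\xi(\theta)=R\,\frac{p_\xi(\theta)}{p_\xi(\mu)}\,\nabla\log p_\xi(\theta),\tag{2}$$
which we set to zero wherever it is undefined.

**Remark 1.** Take $V=0$, no truncation, and reward paid at the last step. Then (2) is (1) with the $s$-th term multiplied by $\rho_1\cdots\rho_{s-1}$. This factor corrects the probability of reaching $x_s$.

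### 4.2. Algorithm

The learner moves along a polygonal path, parametrised by arc length $s$. Define
$$g(s)=\frac\Delta\kappa e^{-s/(2\kappa)},\qquad s^*=2\kappa\log\frac{4\Delta}\varepsilon .$$
While $s<s^*$, it runs the following epoch from its current parameters $\mu$.

1. Set $\ell=\frac15\log(e^5+Mg(s)^2)$ and $g=g(s+\ell)$. Set $m=\lceil400\ell/g\rceil$ and $b=\lceil2\cdot10^5e^{4\ell}/(mg^2)\rceil$.
2. Have the actors play $2mb$ episodes with $\mu$.
3. Set $\vartheta_0=\mu$. Let $h_0$ be the mean of $G_\xi(\mu)$ over $mb$ of these episodes.
4. For $k=1,\dots,m$, set $\vartheta_k=\vartheta_{k-1}+(\ell/m)\,h_{k-1}/\|h_{k-1}\|$. Obtain $h_k$ by adding to $h_{k-1}$ the mean of $G_\xi(\vartheta_k)-G_\xi(\vartheta_{k-1})$ over $b$ unused episodes.
5. Take $\vartheta_m$ as the current parameters and increase $s$ by $\ell$.

If $h_{k-1}=0$, any unit direction is used. The output is the final point. Each episode is differentiated at most twice.

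## 5. Results

### 5.1. Scaling with the Number of Actors

Define
$$\mathcal T(\Delta)=\int_\varepsilon^\Delta\frac{\kappa\,dv}{v\log(1+Mv^2/\kappa^2)}.$$
Substitute $x=Mv^2/\kappa^2$ and use $\frac1{x\log(1+x)}\asymp\frac1{x^2}+\frac1{(e+x)\log(e+x)}$. This gives
$$\mathcal T(\Delta)\asymp\frac{\kappa^3}{M\varepsilon^2}+\kappa\log\frac{\log(e+M\Delta^2/\kappa^2)}{\log(e+M\varepsilon^2/\kappa^2)}.\tag{3}$$

**Theorem 1.** *For every $M\ge1$, the algorithm of Section 4.2 succeeds within $C(1+\mathcal T(\Delta))$ rounds.*

**Theorem 2.** *There is a universal $c_0>0$ such that, for every $M\ge1$, every successful trajectory agent needs at least $c(1+\mathcal T(\Delta'))$ rounds, where $\Delta'=\min(\Delta,\varepsilon e^{c_0\kappa})$.*

*If problems must satisfy (A1) on all of $\mathbb R^d$, the bound holds with $\kappa$ replaced by $\kappa/\sqrt{\log\kappa}$.*

**Remark 2.** The two terms of (3) have different meanings.

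- The first is the cost of data. The minimax number of episodes is $\Theta(\kappa^3/\varepsilon^2)$, with no logarithmic factor.
- The second is the cost of lag. Speed-up is linear up to
$$M^*=\frac{\kappa^2}{\varepsilon^2\log\log(\Delta/\varepsilon)}$$
actors, where $O(\kappa\log\log(\Delta/\varepsilon))$ rounds remain. When $\Delta'=\Delta$, no agent keeps optimal data efficiency for $M\gg M^*$.

### 5.2. Gradients versus Trajectories

**Theorem 3.** *For every $M$, every successful gradient agent needs at least $c\kappa^2/\varepsilon$ rounds. This holds even if the actors also report $J(\mu)$ and $\nabla J(\mu)$ exactly, and even if (A1) holds on all of $\mathbb R^d$. For $M\ge C\kappa^2/\varepsilon^2$, some gradient agent succeeds within $C\kappa^2/\varepsilon$ rounds.*

A trajectory can be differentiated again at new parameters, whereas a gradient is tied to the parameters at which it was computed. Theorems 1 and 3 show that this difference is worth $\log\log(1/\varepsilon)$ rounds against $1/\varepsilon$.

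### 5.3. V-trace Analysis

We give V-trace an infinite batch and an exact critic. Let $G^V(\theta,\mu)$ be the expectation of (1) under $\pi_\mu$, with $V=V^{\pi_{\bar\rho}}$.

A **V-trace agent** deploys $M$ parameter vectors per round. After each deployment it may adaptively request $G^V(\theta,\mu)$ and $J(\theta)$ for any $\theta$ and any deployed $\mu$. It chooses the truncation levels, which may be infinite. It makes at most $Q$ requests in total, where $Q$ is arbitrary but independent of $d$. This covers every step-size rule, momentum scheme, preconditioner and mixture of past behaviour policies.

**Theorem 4.** *For every $M$ and $Q$, every successful V-trace agent needs at least $c\kappa\varepsilon^{-1/4}$ rounds. This holds for $H=2$, with (A1) valid on all of $\mathbb R^d$.*

**Remark 3.** The obstacle is the missing factor of Remark 1. Multiplying weights within an $n$-step unroll does not remove it, because the proof is unchanged when $n$ idle steps separate the two decisions. The theorem concerns expected actor updates without an entropy bonus. It does not cover learners that exploit their sampling noise.

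## 6. Conclusion

We have found the minimax trade-off between actors and rounds for gradient-dominated policy optimisation. It justifies sending trajectories, and it shows that obtaining their full benefit requires more than V-trace's per-step correction.

These are worst-case results with large constants. The exact law remains open for $\varepsilon<\Delta e^{-c_0\kappa}$. So does the exact exponent of $1/\varepsilon$ for V-trace agents, which lies between $1/4$ and $1$ because $G^V(\mu,\mu)=\nabla J(\mu)$ without truncation.

---

# Supplementary Material

Notation introduced in an appendix is local to it. We fix one smooth nondecreasing function $\chi:[0,\infty)\to[0,1/4]$ that is the identity on $[0,1/5]$ and constant on $[0.24,\infty)$.

## A. Analysis of the Algorithm

**Lemma 1.** *Let $\theta(s)$ be a random unit-speed polygonal path from $\theta_0$, of deterministic length $s_1\ge s^*$. Suppose it moves in the direction of a vector $h(s)$ whenever $h(s)\ne0$. Let $e(s)=\|h(s)-\nabla J(\theta(s))\|$ before the path first leaves $\mathcal U$, and $e(s)=0$ afterwards. If $\mathbb E\,e(s)\le g(s)/100$ for all $s$, then $\operatorname{gap}(\theta(s_1))\le\varepsilon$ with probability at least $0.9$.*

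*Proof.* Inside $\mathcal U$, the derivative of $J$ along the path is at least $\|\nabla J\|-2e(s)$. Leaving $\mathcal U$ therefore requires $2\int e\ge\Delta$. Since $\int_0^\infty g=2\Delta$, Markov's inequality bounds the probability of leaving by $0.04$.

Let $X(s)=\operatorname{gap}(\theta(s))-\varepsilon/2$. By (A2), $\|\nabla J\|\ge X/\kappa$ on $\mathcal U$, so $X'\le-X/\kappa+2e$. If the path stays in $\mathcal U$, then
$$X(s_1)\le\Delta e^{-s_1/\kappa}+2\int_0^{s_1}e^{-(s_1-s)/\kappa}e(s)\,ds .$$
The first term is at most $\varepsilon/4$. The second has expectation at most $0.04\Delta e^{-s_1/(2\kappa)}\le0.01\varepsilon$. It exceeds $\varepsilon/4$ with probability at most $0.04$. ∎

*Proof of Theorem 1.* Consider an epoch before the path leaves $\mathcal U$. By (A1), $p_\xi(\theta)/p_\xi(\mu)\le e^\ell$ along the path, so $G_\xi$ is $2e^\ell$-Lipschitz along each step. Changing measure and differentiating under the expectation gives $\mathbb E_\mu G_\xi(\theta)=\nabla J(\theta)$. The same bounds on arbitrarily short segments show that $\nabla J$ is 2-Lipschitz along segments in $\mathcal U$.

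The point $\vartheta_k$, and whether the path reaches it inside $\mathcal U$, are determined before the episodes of step $k$ are used. Hence $h_k-\nabla J(\vartheta_k)$, stopped at exit, is a martingale. On the event that no exit has occurred, its second moment is at most
$$\frac1{mb}+m\cdot\frac{4e^{2\ell}(\ell/m)^2}{b}\le\frac{5e^{4\ell}}{mb}\le\Big(\frac g{200}\Big)^2 .$$
Within a step, $\nabla J$ changes by at most $2\ell/m\le g/200$. Since $g$ is the smallest value of $g(\cdot)$ in the epoch, Lemma 1 applies.

It remains to count rounds. Put $x=Mg(s)^2$ for an epoch starting at $s$. Since $g^{-2}\le e^\ell g(s)^{-2}$, the epoch uses at most $Ce^{5\ell}/g(s)^2$ episodes, hence at most $C(1+1/x)$ rounds. Moreover
$$1+\frac1x\le\frac{C\ell}{\log(1+x)}\le C\int_s^{s+\ell}\frac{ds'}{\log(1+Mg(s')^2)} .$$
Sum over all epochs but the last, and substitute $v=\kappa g(s')$. This gives
$$T\le C\Big(1+\frac{\kappa^2}{M\varepsilon^2}\Big)+C\int_{\varepsilon/4}^\Delta\frac{\kappa\,dv}{v\log(1+Mv^2/\kappa^2)}\le C(1+\mathcal T(\Delta)).$$
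The last step uses (3) and $\log(1+16x)\le16\log(1+x)$. ∎

*Proof of the upper bound in Theorem 3.* In each round, average $M$ on-policy gradients and take one normalised step of length $g(s)/800$. For $M\ge C\kappa^2/\varepsilon^2$, the mean error along the step is at most $g(s)/200+g(s)/400$. The function $g$ decreases by less than one percent over the step, so Lemma 1 applies. The number of rounds is $O\big(\int_0^{s^*}ds/g(s)\big)=O(\kappa^2/\varepsilon)$. ∎

## B. The Lower Bound for Trajectories

The hard problems are bandits whose rewards lead to a hidden leaf of a tree. We first define losses on the tree, then turn them into a problem satisfying (A0)–(A2), and finally bound the speed at which any agent can descend.

### B.1. Losses on a tree

Let $K=\lfloor c\kappa\rfloor$ for a small constant $c$ fixed in Section B.3. We may assume that $K$ exceeds any given constant. Set
$$B=\min\{\lfloor\log_2(8\Delta/\varepsilon)\rfloor,\lfloor K/100\rfloor\}\ge7,\qquad D=BK,\qquad \Delta_l=2^{B-4-l}\varepsilon .$$
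Then $8\varepsilon\le\Delta_0\le\Delta/2$, and $\Delta_0\ge\Delta'/4$ if $c_0$ is small. It therefore suffices to prove $T\ge c(1+\mathcal T(\Delta_0))$.

The nodes are the strings over $\{+,-\}$ of length at most $D$. Each string $v$ of length less than $D$ also has a third child $v0$, which has no children.

Fix $u\in\{+,-\}^D$. If a node $w$ has length $m$, and its longest common prefix with $u$ has length $f$, define
$$L(f,m)=\max\{3f-2m,\ 2K\lfloor f/K\rfloor-m\},$$
$$\Gamma_u(w)=\Gamma(f,m)=\min\{4\Delta,\ \Delta_02^{-L(f,m)/K}\}.$$
We have $L(m,m)=m$ and $-D\le L\le f$. Along every edge directed towards $u$, $L$ increases by between 1 and 2. Also $\Gamma_u(u)=\varepsilon/16$, and $\Gamma_u\le\bar\Gamma:=\min(4\Delta,4^B\varepsilon)$.

The second entry of the maximum makes distant wrong branches insensitive to the exact point at which they left $u$. An agent therefore cannot amplify the signal by playing very bad actions.

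**Lemma 2.** *Let $u$ be uniform, $0\le l\le B-6$ and $lK\le j\le lK+K/2$. Fix $u_1,\dots,u_j$ and a node of length $m$ with this prefix. Then*
$$\mathbb E\big(\Gamma(f,m)-\Gamma(j,m)\big)^2\le C\Delta_l^2/K^2 .$$

*Proof.* Suppose $f<(l+1)K$ and $L(f,m)\ne L(j,m)$. Then $3f-2m>2lK-m$, so $m<(l+3)K$ and $L(j,m)>(l-3)K$. Since $0\le L(f,m)-L(j,m)\le3(f-j)$, the two losses differ by at most $17(f-j)\Delta_l/K$.

We have $\Pr(f\ge j+i)\le2^{-i}$, so this case contributes $O(\Delta_l^2/K^2)$. The case $f\ge(l+1)K$ contributes at most $2^{-K/2}\bar\Gamma^2\le\varepsilon^2/K^2$. ∎

### B.2. A smooth policy class

Let $\sigma(z)=3z^2-2z^3$ on $[0,1]$, extended by constants, and define
$$b(\tau)=\sigma(\tau+1)\sigma(3-\tau),\qquad\beta(\tau)=\sigma(\tau-1),\qquad\nu(y)=\sigma(2y).$$
Let $\omega(y)=\frac12-y^2$ for $|y|\le\frac12$, and $\omega(y)=(1-|y|)_+^2$ otherwise. Let $h(0)=0$ and $h'(\tau)=\frac14\big(\min\{\tau,1,5-\tau\}\big)_+$. Thus $h$ rises from 0 to 1 on $[0,5]$, and $h'(\tau)+h'(\tau+4)=\frac14$ on $[-1,4]$.

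The parameters are $\theta=(t,y)\in\mathbb R\times\mathbb R^D$, with $\theta_0=(5,0)$. The coordinate $t$ selects a depth, and the signs of $y$ select a branch. Define the penalty
$$P=(5-t)_+^2+(t-4D-3)_+^2+\sum_{i=1}^D\Big[(|y_i|-2)_+^2+\beta(t-4i)\,\omega(y_i)\Big].$$
On $\Omega=\{P<1/4\}$, write $t=4j+\tau$ with $1\le j\le D$ and $-1\le\tau<3$, allowing $\tau<3.5$ if $j=D$. If $j=1$, then $\tau>1/2$. All $|y_i|$ are below $2.5$, and $|y_i|>1/2$ for $i<j$. For $i\le j$, let $v_i$ be the string of signs of $y_1,\dots,y_{i-1}$. We call $v=v_j$ the *current node*.

For a function $F$ on nodes and $\eta=1/500$, define on $\Omega$
$$\mathcal I[F]=F(\varnothing)+\sum_{i\le j}\Big[h(t-4i)S_i+\eta\,b(t-4i)\,y_i\big(F(v_i+)-F(v_i-)\big)\Big],$$
$$S_i=\nu(y_i)F(v_i+)+\nu(-y_i)F(v_i-)+\big(1-\nu(y_i)-\nu(-y_i)\big)F(v_i0)-F(v_i).$$
Term $i$ and its gradient vanish at $t=4i-1$, and $v_i$ is locally constant from there on. So $\mathcal I[F]$ has a locally Lipschitz gradient.

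Let $p$ be the parent of $v$, with $p=v$ at the root. The sum telescopes to
$$\mathcal I[F]=F(v)-\big(1-h(\tau+4)\big)\big(F(v)-F(p)\big)+h(\tau)S_j+\eta\,b(\tau)\,y_j\big(F(v+)-F(v-)\big).\tag{4}$$
Suppose $F$ changes by at most $a$ across the edges at $v$. Then (4) gives $|\mathcal I[F]-F(v)|\le3a$. While the current node is $v$, it also bounds the gradient of $\mathcal I[F]$ and its Lipschitz constant by $Ca$. By linearity, $\mathcal I[F]=\sum_w\phi_wF(w)$, where $\phi_w=\mathcal I[\mathbf 1_w]$ vanishes unless $\operatorname{dist}(v,w)\le1$.

An action is a triple $(w,s,s')$ consisting of a node and two signs. Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1/5]$ and to 0 on $[0.24,\infty)$. The policy draws:

- the node $w$ with probability $q_\theta(w)\propto\exp\big(-\mathcal I[\operatorname{dist}(\cdot,w)](\theta)\big)$, or uniformly outside $\Omega$;
- the sign $s$ with conditional mean $c_1\zeta(P)\phi_w/q_\theta(w)$, read as 0 outside $\Omega$;
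- independently, the sign $s'$ with mean $\chi(P)$.

There are $O(2^k)$ nodes at distance $k$ from $v$, and $2<e$. Hence $q_\theta(w)\ge c$ when $\operatorname{dist}(v,w)\le1$, and a small constant $c_1$ keeps the mean of $s$ in $[-\frac12,\frac12]$. On $\Omega$, the gradients of all log-probabilities and their local Lipschitz constants are bounded by a universal constant. The policy class does not depend on $u$.

The reward is Bernoulli with mean $\frac12-s\Gamma_u(w)/c_1-s'/4$. This lies in $[\frac18,\frac78]$ because $\Delta\le c$. Therefore
$$J=\tfrac12-\zeta(P)\,\mathcal I[\Gamma_u]-\tfrac14\chi(P).$$

### B.3. Gradient domination

Write $\Gamma=\Gamma_u$, $\delta=\Gamma(v)/K$ and $Z=\mathcal I[\Gamma]+P/4$. Across edges at $v$, $\Gamma$ changes by at most $2\delta$. Hence $0.9\Gamma(v)\le\mathcal I[\Gamma]\le1.1\Gamma(v)$.

Evaluating $J$ at $(4D+3,u)$ gives $\frac12-\frac\varepsilon8\le\sup J\le\frac12$. Thus $\operatorname{gap}(\theta_0)\le1.1\Delta_0\le\Delta$, and (A0) holds. On $\mathcal U$ we have $P<1/8$, $J=\frac12-Z$, and
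$$\operatorname{gap}\le Z\le\operatorname{gap}+\varepsilon/8.\tag{5}$$
In particular, the cap $4\Delta$ is inactive at $v$ and its neighbours. Each edge at $v$ then changes $\Gamma$ by at least $\delta/2$, and $\Gamma$ decreases towards $u$.

**Lemma 3.** *If $\theta\in\mathcal U$ and $Z\ge\varepsilon/4$, then $\|\nabla Z\|\ge Z/(1050K)$.*

*Proof.* We first show that $\|\nabla P\|\ge P/2$. Write $P=P_1+\beta(\tau)\omega(y_j)$, where $P_1$ is a sum of squared hinges. In each coordinate, at most one term of $P$ has nonzero derivative. So $\|\nabla P\|^2=4P_1+\|\nabla(\beta\omega)\|^2$. If $\beta\le\frac12$, then $\beta'\ge\beta$. Otherwise $\omega<\frac14$ and $|\omega'|\ge\omega$. Hence $\|\nabla P\|\ge\max(P_1,\beta\omega)\ge P/2$.

If $P/4\ge\Gamma(v)$, this gives $\|\nabla Z\|\ge P/8-C\delta\ge P/16\ge Z/9$.

Otherwise $Z\le2.1\Gamma(v)$, and it suffices to find a partial derivative of size $\eta\delta$. By (4),
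$$\partial_tZ=h'(\tau+4)\big(\Gamma(v)-\Gamma(p)\big)+h'(\tau)S_j+\tfrac14\partial_tP+\mathrm{err},\qquad|\mathrm{err}|\le15\eta\delta\le\delta/32 .$$
When $j=1$, the first term vanishes and $h'(\tau)\ge1/8$.

Suppose $v$ is not a prefix of $u$. Then $\Gamma(v)-\Gamma(p)\ge\delta/2$, $S_j\ge\delta/2$ and $\partial_tP\ge0$. So $\partial_tZ\ge\delta/32$.

Suppose $v$ is a prefix of $u$. Then $j<D$, since otherwise $Z\le2.1\cdot2^{1/K}\varepsilon/16<\varepsilon/4$. By symmetry take $u_j=+$. Because $\Gamma(v-)=\Gamma(v0)$, the function $S_j$ is nonincreasing in $y_j$. It is at least $\delta/2$ for $y_j\le0$, and at most $-\delta/2$ for $y_j\ge1/2$. Four cases cover all possibilities.

1. If $\tau\le0$, then $j\ge2$ and $h'(\tau)=\partial_tP=0$. So $\partial_tZ\le-\delta/32$.
2. If $\tau\ge1$ and $y_j\le0$, then $h'(\tau+4)=0$ and $\partial_tP\ge0$. So $\partial_tZ\ge\delta/32$.
3. If $y_j\ge1$, or if $\tau\ge2$ and $y_j>0$, then $y_j\ge\frac12$ and $\partial_tP\le0$. So $\partial_tZ\le-\delta/32$.
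4. Otherwise, either $0<\tau<1$ and $y_j<1$, or $1\le\tau<2$ and $0<y_j<1$. Then $b(\tau)=1$ and $\partial_{y_j}P\le0$. So $\partial_{y_j}Z\le\eta(\Gamma(v+)-\Gamma(v-))\le-\eta\delta$. ∎

Rescaling $\theta$ by a universal constant gives (A1). Lemma 3 and (5) then give (A2), provided the constant in $K=\lfloor c\kappa\rfloor$ is small enough.

### B.4. The speed of descent

Draw $u$ uniformly. If $\operatorname{gap}(\hat\theta)\le\varepsilon$, then (5) shows that the current node of $\hat\theta$ has loss at most $2\varepsilon$. Since $L\le f$, this node shares at least $(B-5)K$ symbols with $u$. An agent with no data achieves this with probability at most $2^{-K}$, so $T\ge1$.

List the nodes played by the agent, and call them *queries*. Insert $M$ dummy queries at the root after each round. After position $2MT$, repeat forever the current node of $\hat\theta$, or the root if $\hat\theta\notin\Omega$. The action at position $i$ then depends only on the agent's randomness and the rewards at positions up to $i-M$.

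Call a query *$j$-deep* if it begins with $u_1\dots u_j$.

**Lemma 4.** *Suppose $\mathbb E(\Gamma(f,m)-\Gamma(j,m))^2\le\alpha^2$ for every $j$-deep node, given $u_1,\dots,u_j$. For a small universal $c_2$, set*
$$n=\lfloor c_2/\alpha^2\rfloor,\qquad W=\max(n,M),\qquad k=\lceil\log_2(40W/n)\rceil,$$
*and assume $n\ge1$ and $j+k\le D$. Let $N$ be the position of the $n$-th $j$-deep query. With probability at most $1/10$, $N$ is finite and at least $n$ of the first $N+W$ queries are $(j+k)$-deep.*

*Proof.* Consider a *blind* experiment, in which rewards use $\Gamma(\min(f,j),m)$. Given $u_1,\dots,u_j$, its transcript is independent of the rest of $u$. At most $2W$ of the first $N+W$ queries are $j$-deep, and each is $(j+k)$-deep with probability at most $2^{-k}$. By Markov's inequality, the event has probability at most $1/20$ in this experiment.

Next consider a *hybrid* experiment. It gives true rewards to the first $2n$ $j$-deep queries, and blind rewards to all others. Bernoulli laws with means $a,a'\in[\frac18,\frac78]$ have divergence at most $10(a-a')^2$. Apply the chain rule to the joint law of $u$ and the transcript, using the independence above. This gives
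$$\mathrm{KL}(\text{blind}\,\|\,\text{hybrid})\le2n\cdot10\alpha^2/c_1^2\le1/200 .$$
By Pinsker's inequality, the event has probability at most $1/10$ in the hybrid experiment.

Finally, the first $N+W$ queries depend only on rewards up to position $N+W-M\le N+n$. These positions contain at most $2n$ $j$-deep queries, and blind rewards are correct for queries that are not $j$-deep. So the event has the same probability in the hybrid and true experiments. ∎

*Proof of Theorem 2, first statement.* Take depths $j_1<\dots<j_I$, with parameters $n_i,W_i,k_i,N_i$ from Lemma 4. Suppose that $n_i$ is nondecreasing, $j_{i+1}\ge j_i+k_i$, and $j_I+k_I\le(B-5)K$. Let $N_{I+1}$ be the position of the $n_I$-th $(j_I+k_I)$-deep query.

The $N_i$ are nondecreasing, and success implies $N_{I+1}\le2MT+n_I$. Call $i$ *fast* if $N_i<\infty$ and $N_{i+1}\le N_i+W_i$. By Lemma 4, each $i$ is fast with probability at most $1/10$. So the fast indices carry at least half of $\sum_iW_i$ with probability at most $1/5$. Since success has probability at least $2/3$,
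$$2MT+n_I\ge\tfrac12\sum_iW_i.\tag{6}$$

*Case $M\varepsilon^2\le2^{K/100}$.* For $0\le l\le B-6$, Lemma 2 permits $n\asymp K^2/\Delta_l^2$, which is nondecreasing in $l$. Then $W/n\le2^{K/100+2B}\le2^{3K/100}$, so $k\le K/25$.

In block $l$, use the depths $lK+ik$ for $0\le i\le K/(2k)$. There are at least $K/(2k)\ge12$ of them, so the term $n_I$ in (6) can be absorbed into the right side. Since $W/(Mk)\asymp1/\log(1+M/n)$,
$$T\ge c\sum_{l=0}^{B-6}\frac{\kappa}{\log(1+M\Delta_l^2/\kappa^2)}\ge c\,\mathcal T(\Delta_0).$$
The last step holds because term $l$ is comparable to the integral over $[\Delta_l/4,\Delta_l]$, and these intervals cover $[\varepsilon,\Delta_0]$.

*Case $M\varepsilon^2>2^{K/100}$.* Use $\alpha=\bar\Gamma$ at every depth. Then $1\le n\le M$ and $k\le C\log(M\varepsilon^2)$. Take the depths $0,k,2k,\dots$, with $I=\lfloor(B-5)K/k\rfloor$. Inequality (6) and $T\ge1$ give
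$$T\ge cBK/\log(M\varepsilon^2).$$
In this case $\kappa^2\le(M\varepsilon^2)^{1/2}$. Hence $\mathcal T(\Delta_0)\le2\kappa\log(\Delta_0/\varepsilon)/\log(M\varepsilon^2)\le CT$. ∎

### B.5. Globally regular policies

We use the following embedding theorem (Bourgain, 1986; Matoušek, 1999): every tree with $N$ vertices embeds in Euclidean space with distortion $O(\sqrt{\log\log N})$.

*Proof of Theorem 2, second statement.* Our tree has at most $2^{D+2}$ nodes and $D\le K^2$, so the distortion is at most $\Lambda=C\sqrt{\log K}$. Take a direct sum with the embedding that assigns orthogonal vectors of length $\Lambda$ to the edges. This gives a map $\iota$ with edges of length at most $2\Lambda$ and
$$\|\iota(v)-\iota(w)\|\ge\max\big\{\operatorname{dist}(v,w),\ \Lambda\sqrt{\operatorname{dist}(v,w)}\big\}.$$

Add parameters $z$ in the embedding space. Replace $P$ by $P'=P+\|z-\mathcal I[\iota](\theta)\|^2$, giving $\zeta(P')$ and $\chi(P')$ their limiting constant values when $\theta\notin\Omega$. Replace the distribution of $w$ by
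$$q(w)\propto\exp\big(-\psi(\|z-\iota(w)\|-9\Lambda)\big),\qquad\psi(0)=0,\quad\psi'(a)=\min(a_+,1).$$

Where $P'<1/4$, we have $\|z-\iota(v)\|\le7\Lambda$, so $v$ and its neighbours have weight 1. Only a bounded number of nodes lie within $160\Lambda$ of $\iota(v)$. All others have weight at most $2e^{-0.9\operatorname{dist}(v,w)}$. Since $e^{0.9}>2$, we again have $q(w)\ge c$ for $\operatorname{dist}(v,w)\le1$. In the coordinates $(\Lambda\theta,z)$, all log-probabilities now have bounded and Lipschitz gradients on the whole space.

On $\mathcal U$, the loss is $Z'=Z(\theta)+\|e\|^2/4$, where $e=z-\mathcal I[\iota](\theta)$. Suppose $Z'\ge\varepsilon/2$. Either $Z\ge Z'/2$ and Lemma 3 applies, or $\|e\|/2\ge\|e\|^2/4\ge Z'/2$. So the gradient in the coordinates $(\theta,e)$ has norm at least $cZ'/K$.

The map $(\theta,e)\mapsto(\Lambda\theta,z)$ has derivative of norm at most $C\Lambda$. Thus (A2) holds with $K=\lfloor c\kappa/\sqrt{\log\kappa}\rfloor$. Starting from $e=0$ gives (A0). The rewards are unchanged, so Section B.4 applies. ∎

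## C. The Lower Bounds for Gradients and V-trace

### C.1. A common objective

Fix smooth functions with the following properties.

- $\Psi$ is nondecreasing, equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$.
- $\Phi$ is nondecreasing, equal to 0 on $(-\infty,-3]$ and to 1 on $[2,\infty)$. Also $\Phi(1)\ge0.9$, and $\Phi'\ge0.1$ on $[-2,1]$.
- $\psi$ is convex, equal to 0 on $[-1,\infty)$, and has slope $-1$ on $(-\infty,-2]$.

Let $U\in\mathbb R^{d\times n}$ have columns $u_i$ and singular values in $[\frac12,2]$. For $\lambda>0$, set $z=U^\top\theta/\lambda$, $z_0=1$ and $\varrho=C_0n\lambda$. Define
$$f=\frac1n\sum_{i=1}^n\Psi(z_{i-1})\Phi(z_i),\qquad y=\Big(\frac{\|\theta\|}\varrho-1\Big)_+,\qquad W=\frac{8\varepsilon}n\sum_{i=1}^n\psi(z_i)+y^2 .$$
Let $\zeta\in[0,1]$ be a fixed smooth function of $\|\theta\|/\varrho$, equal to 1 for $\|\theta\|\le2\varrho$ and to 0 for $\|\theta\|\ge3\varrho$. Both lower bounds use $\theta_0=0$ and
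$$J=\tfrac12+2\varepsilon\zeta^2f-\tfrac14\chi(W).\tag{7}$$

**Lemma 5.** *There are universal $C_0,c_3$ such that (7) satisfies (A0) and (A2) whenever $n\lambda\le c_3\kappa$. Moreover, $\operatorname{gap}\ge2\varepsilon(1-\zeta^2f)$.*

*Proof.* The value $z=(2,\dots,2)$ is attained with $\|\theta\|\le4\lambda\sqrt n\le\varrho$. Hence $\sup J=\frac12+2\varepsilon$, which gives (A0) and the last claim. On $\mathcal U$ we have $\|\theta\|<2\varrho$ and $\operatorname{gap}=2\varepsilon(1-f)+W/4$.

Since $\Psi'$ and $\Phi'$ have compact support, $|\theta^\top\nabla f|\le C_1$ for some $C_1\ge1$. Convexity of $\psi$ gives $\theta^\top\nabla W\ge W+2y$.

Suppose $W+2y\ge16C_1\varepsilon$. Then $-\theta^\top\nabla J\ge(W+2y)/8\ge\operatorname{gap}/3$, so $\|\nabla J\|\ge\operatorname{gap}/(6\varrho)$.

Otherwise $\operatorname{gap}\le C\varepsilon$ and $y\le8C_1\varepsilon$. If every $z_i\ge1$, then $\operatorname{gap}\le0.2\varepsilon+y^2/4<\varepsilon/2$, and there is nothing to prove. If not, take the first $i$ with $z_i<1$. The derivative of $2\varepsilon f-\frac{2\varepsilon}n\sum_k\psi(z_k)$ in $z_i$ is at least $\varepsilon/(5n)$. With $C_0=80C_1$,
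$$\|\nabla J\|\ge\frac\varepsilon{10n\lambda}-\frac{4C_1\varepsilon}\varrho=\frac\varepsilon{20n\lambda}\ge\frac{c\operatorname{gap}}{n\lambda}.\qquad∎$$

From now on $n=\lfloor c_3\kappa/\lambda\rfloor$, so $\varrho\asymp\kappa$. The functions $\varepsilon f$ and $\frac\varepsilon n\sum_i\psi(z_i)$ have gradients of norm $O(\varepsilon/(\lambda\sqrt n))$. Their Hessians in $z$ are tridiagonal, so their Hessians in $\theta$ have norm $O(\varepsilon/(n\lambda^2))$. The first two derivatives of $\zeta$ are $O(1/\varrho)$, as are those of $y^2$ wherever $\chi(W)$ varies.

### C.2. Two environments

**For gradient agents.** Take $\lambda=C_2\varepsilon/\kappa$, so that $n\asymp\kappa^2/\varepsilon$. The episode has one step. The observation is $U$, the action is $a\in\{0,1\}$, and the reward is $a$. The probability $\pi_\theta(1|U)$ is the right side of (7). For large $C_2$, the derivative bounds above give (A1) everywhere.

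An actor's report can be simulated from $J(\mu)$ and $\nabla J(\mu)$. We may therefore assume that the agent receives exactly these.

**For V-trace agents.** Take $\lambda=C_2\varepsilon^{1/4}$, so that $n\asymp\kappa\varepsilon^{-1/4}$. Actions are $\pm1$.

With probability $\frac12$, the observation is $(U,0)$. The policy takes one action $a$ with mean $-\chi(W)$, and the reward is $(1+a)/2$.

Otherwise the observation is $(U,i)$, with $i$ uniform in $\{1,\dots,n\}$. The policy takes $a_1$, observes $(U,i,a_1)$, and takes $a_2$. The two actions are independent, with means
$$A_i=4\sqrt\varepsilon\,\zeta\,\Psi(z_{i-1}),\qquad B_i=2\sqrt\varepsilon\,\zeta\,\Phi(z_i).$$
The reward, paid at the end, is $(1+a_1a_2)/2$.

The expected return is (7). The first two derivatives of $A_i$ and $B_i$ are $O(\sqrt\varepsilon/\lambda^2)$, so (A1) holds everywhere for large $C_2$.

Let $\bar B_i$ be the mean of $a_2$ under $\pi_{\bar\rho}$, which does not depend on $a_1$. At the second step, the advantage in (1) is $a_1(a_2-\bar B_i)/2$. Neither $\rho_2$ nor the score depends on $a_1$, and $\mathbb E_\mu a_1=A_i(\mu)$. Hence
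$$G^V(\theta,\mu)=\alpha_0\nabla\chi(W(\theta))+\sum_{i=1}^n\Big[\alpha_i\nabla A_i(\theta)+\beta_i\,A_i(\mu)\,\nabla B_i(\theta)\Big].\tag{8}$$
The scalars $\alpha_i,\beta_i$ depend only on $\theta$, $\mu$, $U^\top\theta$, $U^\top\mu$ and the truncation levels.

The true gradient has $A_i(\theta)$ where (8) has $A_i(\mu)$. V-trace thus reveals the direction $u_i$ only after a *deployed* policy has moved along $u_{i-1}$.

### C.3. One direction per round

*Proof of Theorem 4 and of the lower bound in Theorem 3.* Suppose $T+1\le n/4$. Call $\theta$ *$t$-limited* if $\|\theta\|\ge3\varrho$, or if $|z_i(\theta)|<\frac12$ for all $i>t$.

Suppose $\mu$ is $(t-1)$-limited and $\theta$ is $t$-limited. The functions $\Psi$, $\Psi'$ and $\psi'$ vanish on $(-\frac12,\frac12)$, and the policies are constant for $\|\theta\|\ge3\varrho$. So in the formulas for $\nabla J(\mu)$ and (8), the coefficients of $u_{t+1},\dots,u_n$ vanish. Every answer is then a known function of
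$$\theta,\quad\mu,\quad U^\top\theta,\quad U^\top\mu,\quad u_1,\dots,u_t.\tag{9}$$

Draw the entries of $U$ independently from $N(0,1/d)$, and consider an *ideal* run. Whenever the agent names a vector, it is told the inner products of that vector with every column of $U$. After naming the behaviour parameters of round $t$, it is told $u_t$. Its answers in that round are computed from (9), dropping the terms along unrevealed columns. Including its output, it names at most $Q'=Mn+Q+1$ vectors, where $Q=0$ for gradient agents.

Fix $i$, and condition on the other columns and the agent's randomness. Until $u_i$ is revealed, each named vector is a function of earlier inner products with $u_i$. Orthonormalise the named vectors in order. By rotation invariance, their successive inner products with $u_i$ are independent $N(0,1/d)$ variables. The projection of $u_i$ onto their span therefore has expected squared norm at most $Q'/d$.

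Also $\mathbb E\|U^\top U-I\|_F^2=n(n+1)/d$. Take $d\ge Cn^3Q'$. By Markov's inequality and a union bound, the following both hold with probability at least $0.99$:

- the singular values of $U$ lie in $[\frac12,2]$;
- all $n$ projections have norm less than $\lambda/(6\varrho)$.

On this event, the behaviour parameters of round $t$ are $(t-1)$-limited. The targets of its requests are $t$-limited, and the output is $T$-limited. By induction on the answers, the ideal run coincides with the real run.

At the output we then have $\zeta^2f\le(T+1)/n\le\frac14$, so Lemma 5 gives $\operatorname{gap}(\hat\theta)\ge1.5\varepsilon$. Averaging over $U$, some admissible $U$ makes the agent fail with probability at least $0.99$.

A successful agent therefore has $T>n/4-1$. The two values of $n$ in Section C.2 give the two bounds. ∎
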